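# The Bottleneck Travelling Salesman Problem on Permuted Matrices: A Dichotomy for Classes Closed under Submatrices and Direct Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permuted Monge matrices, with infinite entries allowed, are closed under independent permutations of rows and columns, under square submatrices and under direct sums. We determine the complexity of the bottleneck travelling salesman problem and of the directed Hamiltonian cycle problem for every class of matrices with these three properties. The answer depends on an explicit list of bipartite obstructions: the chordless cycles of length at least eight and six graphs with at most ten vertices. If no threshold graph of a matrix in the class contains an induced obstruction, a generalized subtour patching solves the problem in polynomial time. Otherwise the problem is NP-hard. This also classifies the directed Eulerian circuit problem with forbidden transitions for all hereditary classes of transition graphs. For the sum objective we treat the classes that prescribe only the positions of the finite entries and are closed under permutations and direct sums. Each of them is strongly NP-hard or solvable in randomized pseudo-polynomial time.

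**Keywords:** travelling salesman problem, subtour patching, forbidden transitions, delta-matroid parity, computational complexity

## 1. Introduction

Let $C=(c_{ij})$ be an $(n\times n)$ matrix with entries in $\mathbb Q\cup\{\infty\}$. The *travelling salesman problem (TSP)* and the *bottleneck TSP* ask for a cyclic permutation $\phi$ of $\{1,\dots,n\}$ that minimizes

$$\sum_{i=1}^n c_{i\phi(i)}\qquad\text{and}\qquad \max_{1\le i\le n}c_{i\phi(i)},$$

respectively. For entries in $\{0,\infty\}$ both become the directed Hamiltonian cycle problem. Burkard et al. (1998) survey the polynomially solvable cases.

One of the main tools for such cases is the *subtour patching* of Gilmore and Gomory (1964), which joins the cycles of an optimal assignment along a spanning tree. The method does not depend on which column belongs to the same city as a given row, so it applies to *permuted* classes of matrices. The best known of these is the class of permuted Monge matrices. After suitable permutations of rows and columns they satisfy $c_{ik}+c_{jl}\le c_{il}+c_{jk}$ for $i<j$ and $k<l$. Sarvanov (1980) proved the TSP NP-hard on this class. Burkard, Deineko and Woeginger (1999), building on work of Gaikov, gave a fast algorithm for the case where the patching graph is a multitree, and proved the patching problem NP-complete for planar patching graphs.

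These results restrict the permutation. We leave the permutation arbitrary, drop the Monge condition, and ask which matrices can be patched efficiently. Call a class of square matrices *closed* if it is closed under

1. permuting the rows and, independently, the columns,
2. taking square submatrices, and
3. direct sums, that is, block diagonal matrices with $\infty$ outside the blocks.

The permuted Monge matrices form a closed class. For a finite value $\lambda$, the *threshold graph* of $C$ is the bipartite graph that joins row $i$ to column $j$ whenever $c_{ij}\le\lambda$.

Our main result, Theorem 7.1, settles the bottleneck TSP on every closed class. The problem is NP-hard if some threshold graph of some member contains one of the *obstructions* of Section 2.4 as an induced subgraph, and it is polynomially solvable otherwise. Hence, unless P = NP, there is a unique largest closed class with a polynomial bottleneck TSP, and a single patching algorithm solves all of it.

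The closest earlier results that we know concern Eulerian circuits with forbidden transitions. Dvořák (2004) proved this problem NP-complete for digraphs with in- and out-degrees at most four and found some polynomial cases. Ellis-Monaghan et al. (2013) proved the undirected version with turning costs NP-hard for maximum degree eight. Properly coloured Eulerian circuits in arc-coloured digraphs can be found in polynomial time if certain vertices of out-degree three are absent (Carraher and Hartke, 2013) or if there are only two colours (Sheng et al., 2017). For undirected *paths* with forbidden transitions, Szeider (2003) obtained a dichotomy in terms of the transition graphs. Our result gives such a dichotomy for directed Eulerian circuits and hereditary classes of transition graphs. Its polynomial side includes all digraphs of in-degree at most three and all arc-coloured digraphs.

Section 2 fixes notation and lists the obstructions. Section 3 solves a patching problem in which a matching controls the choice of transpositions. Section 4 proves a decomposition lemma for obstruction-free graphs, and Section 5 turns it into the algorithm. Section 6 shows that each single obstruction causes NP-completeness. Section 7 derives the dichotomies, including one for the sum objective when only the positions of the finite entries are prescribed; there the algorithm is randomized and pseudo-polynomial. Section 8 discusses what remains open.

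## 2. Tours, blocks and obstructions

### 2.1. *Permutations*

We write $\phi\circ\psi(i)=\phi(\psi(i))$. The cycles of a permutation are its *subtours*. Given a permutation $\sigma$ and transpositions $t_1,\dots,t_k$, the *patching graph* has the subtours of $\sigma$ as vertices. For each $t_i$ it has an edge between the subtours that contain the two elements moved by $t_i$.

**Proposition 2.1** (Gilmore and Gomory, 1964). *If $\sigma\circ t_1\circ\dots\circ t_k$ is cyclic, then the patching graph is connected. If the patching graph is a forest, then the product has exactly one subtour for each component.*

**Proposition 2.2** (Cohn and Lempel, 1972). *Let $\sigma$ be cyclic and let $t_1,\dots,t_k$ be pairwise disjoint. Let $L$ be the matrix over $GF(2)$ with $L_{ij}=1$ exactly if $i\neq j$ and the elements of $t_i$ and $t_j$ alternate along $\sigma$. Then $\sigma\circ\prod_{i\in S}t_i$ is cyclic if and only if the principal submatrix $L[S]$ is nonsingular.*

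The empty matrix counts as nonsingular.

### 2.2. *Bipartite graphs*

The two sides of a bipartite graph $B$ are its *rows* and its *columns*. We write $N(v)$ for the neighbourhood of $v$. A vertex is *universal* if it is adjacent to the whole opposite side. The *complement* of $B$ joins exactly the non-adjacent pairs of a row and a column. Two vertices of the same side are *twins* if they have the same neighbourhood. Keeping one vertex of each twin class gives the *quotient* $\bar B$.

A *split* is a partition $(V_1,V_2)$ of the vertices with $|V_1|,|V_2|\ge2$ whose crossing edges are exactly the pairs in $F_1\times F_2$, for some $F_1\subseteq V_1$ and $F_2\subseteq V_2$. A split can be found in polynomial time if one exists (Cunningham, 1982). A *skew partition* is a partition into non-empty sets $V_1,V_2$ whose crossing edges are exactly the pairs of a row of $V_1$ and a column of $V_2$.

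By $P_k$ we denote the path on $k$ vertices, and by $P_4+K_2$ the disjoint union of $P_4$ and an edge.

**Proposition 2.3** (Fouquet et al., 1999). *Let a bipartite graph with at least two vertices contain no induced $P_7$ and no induced subdivided claw with legs of lengths $1,2,3$. Then it is disconnected, or its complement is disconnected, or it has a skew partition.*

Both excluded graphs contain an induced $P_4+K_2$. So the proposition applies to all graphs without an induced $P_4+K_2$.

### 2.3. *Blocks and wirings*

A *block* of order $d\geq1$ is a bipartite graph with $d$ rows and $d$ columns. Its *assignments* are its perfect matchings, viewed as bijections from rows to columns. An *instance* consists of disjoint blocks and a *wiring* $\rho$, which is a bijection from all columns to all rows. Column $y$ and row $\rho(y)$ are the arrival side and the departure side of one city. A bijection $\pi$ from rows to columns is a *tour* if $\rho\circ\pi$ is cyclic.

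The *tour problem* asks whether assignments of the blocks can be chosen so that they form a tour. The Hamiltonian cycle problem is the case of a single block in which column $i$ is wired to row $i$.

A *menu* is any set of bijections from the rows to the columns of a block, possibly with costs. Two menus are *equivalent* if, for every wiring of these columns to these rows, both or neither contain a tour. In the presence of costs we also require that the cheapest tours cost the same. We identify a block with the menu of its assignments.

**Observation 2.4.** *Replacing a menu of an instance by an equivalent one changes neither the existence nor the minimum cost of a tour.*

**Proof:** Fix the choices in all other menus. If they close a subtour, no tour arises with either menu. Otherwise they lead from each column of the menu back to one of its rows, and so act as a wiring. □

### 2.4. *The obstructions*

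An *obstruction* is a cycle $v_0v_1\dots v_{2k-1}$ together with one of the following sets of chords.

- **(O1)** $k\ge4$ and no chords.
- **(O2)** $k=4$ and a non-empty subset of $\{v_0v_3,\ v_2v_5,\ v_0v_5\}$.
- **(O3)** $k=4$ and the chords $v_0v_5$, $v_1v_4$.
- **(O4)** $k=5$ and the chord $v_0v_5$.

Either side may serve as the rows. Up to isomorphism, (O2)–(O4) comprise six graphs. A graph is *obstruction-free* if none of its induced subgraphs is an obstruction.

We call (O3) the *ladder*. It is the pattern of the tridiagonal $(4\times4)$ matrix, and its complement consists of two disjoint copies of $P_4$. In every other obstruction, the vertices $v_1,v_2,v_3,v_4,v_6,v_7$ induce $P_4+K_2$.

## 3. Subtour patching under a matching constraint

### 3.1. *Programs*

Burkard, Deineko and Woeginger (1999, Lemma 3.1) encode the interaction of two transpositions by a matching, in a covering problem that arises from multistars. We combine this idea with the delta-matroid behind Proposition 2.2 (see Bouchet, 1987). This removes every restriction on the patching graph.

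A *program* consists of a bijection $\pi_0$ from rows to columns, transpositions $t_1,\dots,t_k$ of the rows, and an undirected *control graph* $\Gamma$. The control graph has one *terminal* for each $t_i$. Each other vertex is either *obligatory* or *optional*. A matching of $\Gamma$ is *legal* if it covers all obligatory vertices.

A legal matching that covers exactly the terminals $i_1<\dots<i_r$ produces the bijection $\pi_0\circ t_{i_1}\circ\dots\circ t_{i_r}$. These bijections form the menu of the program. If $\Gamma$ has edge weights, the cost of a bijection is the least weight of a legal matching producing it. A transposition is *free* if its terminal has a single neighbour, which is optional and has degree one.

**Theorem 3.1.** *Let every menu of an instance be given by a program.*

*(a) The existence of a tour can be decided in polynomial time.*

*(b) For integer weights of absolute value at most $w_{\max}$, a randomized algorithm computes the minimum cost of a tour with high probability, in time polynomial in the input size and $w_{\max}$.*

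**Proof:** Merge the programs into one and put $\sigma=\rho\circ\pi_0$. We may assume $k\ge1$. Four steps normalize the problem.

*Step 1.* Replace each row $v$ by copies $(v,1),\dots,(v,k)$, and let $t_i$ act only on the copies with second component $i$. Replace $\sigma$ by the permutation that maps $(v,i)$ to $(v,i-1)$ for $i>1$, and $(v,1)$ to $(\sigma(v),k)$. On layer $k$, the $k$-th power of any new product equals the corresponding old product. So cyclicity is preserved, and the transpositions are now disjoint.

*Step 2.* If the patching graph is disconnected, there is no tour. Otherwise a spanning tree $S_0$ gives a cyclic permutation. Let $L$ be its matrix from Proposition 2.2. Then a set $S$ of transpositions gives a tour exactly if $L[S\triangle S_0]$ is nonsingular.

*Step 3.* For each $i\notin S_0$, make terminal $i$ obligatory and attach a new terminal $i$ to it by an edge of weight zero. Now $S\triangle S_0$ is the set of uncovered terminals.

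*Step 4.* Join the optional vertices pairwise by edges of weight zero and make them obligatory. To allow both parities, do this once as stated and once after adding an isolated optional vertex.

It remains to find a set $T$ of terminals such that $L[T]$ is nonsingular and $\Gamma-T$ has a perfect matching.

For (a) we use the linear delta-matroid parity algorithm of Geelen et al. (2003). Its input is a skew-symmetric matrix $A$ with zero diagonal, a set $X$ of indices, and a partition of all indices into pairs. It decides in polynomial time whether $A[F\triangle X]$ is nonsingular for some union $F$ of pairs.

For each vertex $v$ of $\Gamma$, let $E_v$ contain one index per incident edge, and one extra index if $v$ is a terminal. If some $E_v$ is empty, there is no solution. Pair the two indices of each edge, and pair the extra index of terminal $i$ with index $i$ of $L$. Let $A$ be the block diagonal matrix over $GF(2)$ formed by $L$ and the adjacency matrices of stars on the sets $E_v$. Let $X$ be the set of star centres. Then $A[F\triangle X]$ is nonsingular exactly if $F$ meets each $E_v$ once and selects a nonsingular principal submatrix of $L$. This is the required condition.

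For (b) we use the standard Pfaffian method (cf. Koana and Wahlström, 2025) in characteristic two. Let $V$ be the vertex set of $\Gamma$ and extend $L$ by zeros to $V$. Let $D$ be the symmetric matrix to which each edge $e=uv$ contributes $\xi_ez^{w(e)}$ at the positions $(u,v)$ and $(v,u)$, where $\xi_e$ and $z$ are indeterminates. Then

$$\operatorname{Pf}(L+D)=\sum_{T\subseteq V}\operatorname{Pf}L[T]\cdot\operatorname{Pf}D[V\setminus T].$$

Different matchings give different monomials, so the least exponent of $z$ is the optimum. Substitute for the $\xi_e$ random elements of a sufficiently large field, and interpolate $\det(L+D)=\operatorname{Pf}(L+D)^2$ as a Laurent polynomial in $z$. By the Schwartz–Zippel lemma, the lowest term survives with high probability. □

### 3.2. *Books and chains*

The algorithm of Section 5 reduces every obstruction-free block to blocks of two kinds.

A *book* consists of a *spine* of $t\ge1$ universal rows and $t$ universal columns, and of any number of complete blocks, called *pages*. There are no edges between different pages. A complete block is a book without pages.

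**Lemma 3.2.** *For every book an equivalent program can be constructed in polynomial time.*

**Proof:** Let $\pi_0$ match within the spine and within each page. On the rows of the spine and of each page, take free transpositions that form a path. For each page take one further transposition between a row of the page and a row of the spine. Join the terminals of these further transpositions to $t$ common optional vertices, so that any choice of at most $t$ of them is possible.

Fix a wiring. Regard the spine and the pages as vertices, and the pairs $(y,\rho(y))$ as edges. Let $q$ be the number of components that do not contain the spine. A tour of the book needs an edge from a spine row into each such component. A tour of the program needs one of the further transpositions for each. So $q\le t$ is necessary for both.

Now let $q\le t$. By Proposition 2.1, a forest of free transpositions gives an assignment within spine and pages that has one subtour per component. Choose a page in each of the $q$ components. In the program, the further transpositions of these pages complete the forest to a spanning tree. In the book, apply $q$ disjoint transpositions, each between a spine row and a row of a chosen page. Both choices give a tour. □

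A *chain* has rows $h,a_1,\dots,a_k$ and columns $g,b_1,\dots,b_k$, where $k\ge1$ and the indices $1,\dots,k$ are coloured. Its edges are $hb_i$, $a_ib_i$ and $a_ig$ for all $i$, and $a_ib_j$ for all $i<j$ of different colours. The colouring must satisfy the following condition.

$(*)$ Each colour class is an interval, or a pair $i<j$ such that every colour occurring between $i$ and $j$ occurs only there.

**Lemma 3.3.** *For every chain an equivalent program can be constructed in polynomial time.*

**Proof:** An assignment contains edges $hb_{i_1},a_{i_1}b_{i_2},\dots,a_{i_r}g$ with $i_1<\dots<i_r$. The other rows and columns form a triangular matrix and are matched along its diagonal. So the assignments correspond to the non-empty sets $S=\{i_1,\dots,i_r\}$ in which consecutive members have different colours. Call these sets *proper*.

With $\pi_0(h)=g$ and $\pi_0(a_i)=b_i$, the assignment of $S$ is $\pi_0\circ(h,a_{i_r})\circ\dots\circ(h,a_{i_1})$. We therefore use the transpositions $(h,a_k),\dots,(h,a_1)$ in this order, and label the terminal of $(h,a_i)$ by $i$.

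For each colour $c$ the control graph has an obligatory vertex $p_c$ and an optional vertex $q_c$. Join $p_c$ to $q_c$ and to all terminals of colour $c$. If a class $\{i<j\}$ is not an interval, join terminal $j$ to $q_e$ for every colour $e$ between $i$ and $j$. Finally, join one more obligatory vertex $z$ to all $q_c$.

Let a legal matching cover the terminal set $S$. If $q_e$ is matched to a vertex other than $p_e$, then $p_e$ is matched to a terminal, so colour $e$ occurs in $S$. Since $z$ is covered, $S$ is non-empty. If two members of $S$ have the same colour, one of them is matched to some $q_e$. By $(*)$ a member of $S$ of colour $e$ lies between them. Thus $S$ is proper.

Conversely, let $S$ be proper. Match $p_c$ to the first member of $S$ of colour $c$, or to $q_c$ if there is none. Each member $j$ of $S$ that is still uncovered belongs to a class $\{i<j\}\subseteq S$ that is not an interval. The successor of $i$ in $S$ lies between $i$ and $j$, and by $(*)$ it is the first member of $S$ of its colour $e$. Match $j$ to $q_e$. Match $z$ to $q_c$, where $c$ is the colour of $\min S$. The first member of a colour has at most one predecessor in $S$, and $\min S$ has none. So no vertex is used twice. □

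## 4. The structure of obstruction-free graphs

Two chords of a cycle *cross* if their four ends are distinct and alternate along the cycle.

**Observation 4.1.** *In an obstruction-free bipartite graph, every cycle of length at least eight has two crossing chords.*

**Proof:** Otherwise the chords dissect the cycle into faces. These faces are arranged as a tree, and the faces of any subtree form an induced subgraph. A face of length at least eight is (O1). A hexagon together with an adjacent square or hexagon is (O2) or (O4). If all faces are squares, three consecutive ones form (O2) or (O3). □

**Lemma 4.2.** *A connected obstruction-free bipartite graph $B$ without a split contains no induced $P_4+K_2$.*

**Proof:** Suppose it contains one. Let $S$ be an inclusion-minimal set of other vertices that separates the $P_4$ from the $K_2$. Let $X$ and $Y$ be the components of $B-S$ containing the $P_4$ and the $K_2$, respectively. Then $S\neq\emptyset$, and every vertex of $S$ has neighbours in both $X$ and $Y$.

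*Case 1: $S$ contains only rows or only columns.* The vertices of $S$ do not all have the same neighbours in $X$, since otherwise $X$ would be one side of a split. The same holds for $Y$. Hence some $s,s'\in S$ have different neighbourhoods both in $X$ and in $Y$.

Say $x\in X$ is adjacent to $s$ but not to $s'$. A shortest path in $X$ from $x$ to $N(s')$ extends to an $s$–$s'$ path of length at least four, all of whose chords are incident to $s$. In the same way, $Y$ gives such a path whose chords are all incident to $s$ or all incident to $s'$. The two paths form a cycle that contradicts Observation 4.1.

*Case 2: $S$ contains rows and columns.* For a row $h\in S$ and a column $g\in S$, take a shortest path in $Y$ from $N(h)$ to $N(g)$. It extends to an $h$–$g$ path $Q(h,g)$ of odd length at least three, whose only possible chord is $hg$. Let $R$ and $K$ be the sets of rows and of columns of $X$ that have a neighbour in $S$. Both sets are non-empty.

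*Claim 1. Every $a\in R$ is adjacent to every $b\in K$.*

Otherwise choose a non-adjacent pair at minimum distance in $X$, and a shortest path $b=p_1,p_2,\dots,p_{2r}=a$ in $X$. Here $r\ge2$. Let $h,g\in S$ be neighbours of $b$ and $a$, respectively. The path and $Q(h,g)$ form a cycle of length at least eight. By minimality, its chords are among $hp_{2r-1}$, $gp_2$ and $hg$. By Observation 4.1 the first two are present.

If $Q(h,g)$ has length at least five, close it with $p_1,p_2$. If $r\ge3$, close it with $p_{2r-1},p_{2r-2},\dots,p_2$. Either cycle has length at least eight and at most one chord, which is impossible. In the remaining case the original cycle induces (O2). This proves the claim.

Since $X$ contains an induced $P_4$, it follows that $X\ne R\cup K$. Call the components of $X\setminus(R\cup K)$ *pieces*. A piece has neighbours outside itself, and they all lie in $R\cup K$.

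*Claim 2. No piece $Z$ has both a neighbour $a\in R$ and a neighbour $b\in K$.*

Otherwise let $h,g\in S$ be neighbours of $b$ and $a$. Form a cycle from $h$, $b$, a shortest path in $Z$ from $N(b)$ to $N(a)$, then $a$, $g$ and $Q(h,g)$. Its length is at least eight. Its only possible chords are $ab$ and $hg$, which do not cross.

*Claim 3. Two neighbours $a,a'\in R$ of a piece $Z$ have the same neighbours in $S$.*

Otherwise let $g\in S$ be adjacent to $a'$ but not to $a$. Choose $b\in K$ and a neighbour $h\in S$ of $b$. Form a cycle from $h$, $b$, $a$, a shortest path in $Z$ from $N(a)$ to $N(a')$, then $a'$, $g$ and $Q(h,g)$. Its length is at least eight. By Claim 2 its only possible chords are $a'b$ and $hg$, which do not cross.

By the symmetry of rows and columns, we may assume that some piece has a neighbour $a\in R$. Let $R_0$ consist of the rows in $R$ that have the same neighbours in $S$ as $a$. Let $V_1$ be the union of $R_0$ and all pieces adjacent to it. By the three claims, the edges leaving $V_1$ are exactly the pairs between $R_0$ and $K\cup(N(a)\cap S)$. Since $|V_1|\ge2$ and $Y$ lies outside $V_1$, this is a split, a contradiction. □

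## 5. A polynomial algorithm for obstruction-free blocks

If the given block has no assignment, there is no tour. Otherwise we transform the instance by four rules. All blocks that arise have an assignment and are obstruction-free. Complete blocks are set aside. To any other block $B$ we first apply the following three rules, in this order of priority.

**(Rule 1).** If $B$ is disconnected, replace it by its components.

**(Rule 2).** Suppose that $X$ is a twin class of rows, $Y$ is a twin class of columns, and every assignment uses an edge between $X$ and $Y$. This is tested by deleting these edges and solving a matching problem. Choose $x\in X$ and $y\in Y$, and replace $B$ by the two blocks $B-x-y$ and $xy$. Insert a complete block of order $|X|$ into the wires that enter $X$, and one of order $|Y|$ into the wires that leave $Y$. The inserted blocks permute twins arbitrarily. So the four blocks together realize exactly the assignments of $B$.

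**(Rule 3).** Suppose that $\bar B$ has a split. Restoring the twins gives a split $(V_1,V_2)$ of $B$, where we may assume that $F_1$ consists of rows and $F_2$ of columns. Every assignment uses the same number $k$ of crossing edges, namely the excess of rows over columns in $V_1$. Let $B_1$ be induced by $V_1$ and $k$ vertices of $F_2$, and let $B_2$ be induced by $V_2$ and $k$ vertices of $F_1$. Replace $B$ by disjoint copies of $B_1$ and $B_2$, and wire the $k$ added columns of $B_1$ to the $k$ added rows of $B_2$. Again exactly the assignments of $B$ are realized.

The new wires in Rules 2 and 3 cannot close a subtour by themselves, so the existence of a tour is preserved. All new blocks are complete or are copies of induced subgraphs of $B$.

A non-complete block to which none of these rules applies is *reduced*. By Lemma 4.2 its quotient has no induced $P_4+K_2$. As $P_4+K_2$ has no twins, *a reduced block has no induced $P_4+K_2$.*

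A *gap* $(H,G)$ of $B$ is a component of the complement that is complete bipartite, with rows $H\neq\emptyset$ and columns $G\neq\emptyset$. Thus $H$ is adjacent to exactly the columns outside $G$, and $G$ to exactly the rows outside $H$. Both are twin classes.

**Lemma 5.1.** *A reduced block $B$ is a book or has a gap.*

**Proof:** Let $U$ and $W$ be the sets of universal rows and universal columns of $\bar B$, and put $B_0=\bar B-U-W$. Then $B_0$ is non-empty and its complement has no isolated vertex. We apply Proposition 2.3 to $B_0$.

Suppose $(V_1,V_2)$ is a skew partition of $B_0$. Then $(V_1\cup U,V_2\cup W)$ is a skew partition of $\bar B$. It is not a split, so one of its sides is a single vertex of $B_0$. That vertex is universal or isolated in $\bar B$, which is impossible. Hence $B_0$ has no skew partition, and in particular no isolated vertex.

Suppose the complement of $B_0$ is disconnected. A component that is not complete bipartite contains an induced $P_4$, and two such components would give a ladder in $B$. So $B$ has a gap.

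Finally, suppose $B_0$ is disconnected. Each component has an edge, so none contains an induced $P_4$, and all are complete bipartite. Restore the twins. If a component had more rows than columns, every assignment would match one of its rows to a universal column, and Rule 2 would apply. The same holds with rows and columns exchanged. So all components are blocks, and $B$ has equally many universal rows and columns. Since $B$ is connected, it is a book. □

Fix a gap $(H,G)$. Call the vertices and edges of $B-H-G$ *inner*. The gap is *tight* if $|H|=|G|=1$ and the inner rows and columns can be numbered $a_1,\dots,a_k$ and $b_1,\dots,b_k$ so that every $a_ib_i$ is an edge and $a_ib_j$ is an edge only for $i\le j$. This is tested by repeatedly deleting, in the inner graph, a row of degree one together with its neighbour.

**Lemma 5.2.** *A reduced block with a tight gap is a chain.*

**Proof:** Write $i\sim j$ if $i=j$ or if neither $a_ib_j$ nor $a_jb_i$ is an edge. If $i\sim j\sim l$ but $i\not\sim l$, then $a_i,b_i,a_l,b_l$ and $a_j,b_j$ induce $P_4+K_2$. So $\sim$ is an equivalence relation, and we take its classes as colours.

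Consider four increasing indices, written $1,2,3,4$, and two different colours $c,e$. Each of the following patterns gives an induced $P_4+K_2$.

| Colours | $P_4$ | $K_2$ |
|---|---|---|
| $c\,e\,c\,c$ | $a_3b_3a_2b_4$ | $a_1b_1$ |
| $c\,c\,e\,c$ | $b_1a_1b_3a_2$ | $a_4b_4$ |
| $c\,e\,c\,e$ | $b_1a_1b_4a_4$ | $a_2b_3$ |

By the first two lines, a class that is not an interval has exactly two members. By the third, a colour that occurs between them occurs only there. This is $(*)$. □

**Lemma 5.3.** *Let $(H,G)$ be a gap of a reduced block $B$ that is not tight. Let $B'$ arise from $B$ by adding all edges between $H$ and $G$. Then $B'$ is obstruction-free and equivalent to $B$.*

**Proof:** The vertices of $H\cup G$ are universal in $B'$, while neither the ladder nor $P_4+K_2$ has a universal vertex. So $B'$, like $B$, contains neither as an induced subgraph, and it is obstruction-free.

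Every assignment of $B$ has the same number $s$ of inner edges. If $s=0$, all inner columns are always matched to $H$, and Rule 2 applies. Hence $s\ge1$. Call the added edges *new*. An assignment of $B'$ with $j$ new edges has $s+j$ inner edges.

Suppose some wiring admits a tour in $B'$ but none in $B$. We show that the gap is tight. Call a tour of $B'$ *minimal* if its number $j\ge1$ of new edges is as small as possible. We use the following exchange. If a tour traverses the edges $r_1c_1,\ r_2c_2,\ r_3c_3$ in this cyclic order, then replacing them by

$$r_1c_2,\quad r_2c_3,\quad r_3c_1 \tag{1}$$

again gives a single cycle.

Take a minimal tour and a new edge $hg$ in it. List the other edges in the order in which they follow $hg$. Then the following statements hold.

(i) No edge with its row in $H$ precedes an inner edge.

(ii) No edge with its column in $G$ follows an inner edge.

(iii) If an inner edge $ab$ precedes an inner edge $a'b'$, then $ab'$ is not an edge.

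Indeed, applying (1) to $hg$ and two offending edges would give a tour of $B'$ with $j-1$ new edges.

By (i) and (ii) there is no second new edge. The list therefore consists of edges from inner rows to $G$, then inner edges $a_1b_1,\dots,a_{s+1}b_{s+1}$, and then edges from $H$ to inner columns.

Let $ag'$ be an edge of the first group. We claim that $N(a)\subseteq G\cup\{b_1\}$. Otherwise $a$ is adjacent to an inner column $b\ne b_1$. Let $rb$ be the tour edge at $b$. The edges $hg,\ ag',\ a_1b_1,\ rb$ occur in this order. Replace them by

$$ab,\quad hb_1,\quad rg',\quad a_1g.$$

The result is a tour of $B'$ that traverses these four edges in the displayed order. If $r$ is inner, it is a tour of $B$, a contradiction. If $r\in H$, it is a minimal tour with new edge $rg'$ in which $hb_1$ precedes $a_2b_2$. This contradicts (i) and proves the claim.

By symmetry, each column of an edge of the last group has all its neighbours in $H\cup\{a_{s+1}\}$. Together with (iii) and $s\geq1$, this gives $N(a_1)\subseteq G\cup\{b_1\}$. So $a_1$ and the rows of the first group are $|G|$ rows, each with neighbourhood $G$ or $G\cup\{b_1\}$.

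If one of them has neighbourhood $G$, Rule 2 applies. Otherwise they are twins, and Rule 2 applies unless $|G|=1$. Hence $|G|=1$, and by symmetry $|H|=1$. Now the edges $a_ib_i$ cover all inner vertices. By (iii), numbering them in reverse order shows that the gap is tight. □

This justifies the last rule.

**(Rule 4).** If a reduced block is not a book, choose a gap. If the gap is not tight, replace $B$ by $B'$. If it is tight, set the chain $B$ aside.

To bound the running time, let $\tau(B)$ be the number of twin classes. Then $\tau\ge2$ for all blocks that arise, and $\tau\ge3$ for the non-complete ones. Apart from the inserted complete blocks, the rules behave as follows.

- Rules 1 and 3 produce blocks $B_i$ of no larger order, with $\tau(B_i)<\tau(B)$ and $\sum_i(\tau(B_i)-2)\le\tau(B)-2$.
- Rule 2 decreases the order and does not increase $\tau$.
- Rule 4 adds edges, keeps the order, and does not increase $\tau$.

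For an input block of order $n$, the recursion therefore has depth $O(n^3)$ and at most $2n$ non-complete blocks on each level.

At the end only books and chains remain. We replace them by the programs of Lemmas 3.2 and 3.3 and apply Theorem 3.1(a). By Observation 2.4, this decides whether the original instance has a tour. To construct a tour, fix its edges one at a time. Fixing an edge deletes a row and a column and joins two wires, so the block stays obstruction-free. We have proved the following theorem.

**Theorem 5.4.** *For an obstruction-free block with an arbitrary wiring, one can find a tour, or decide that none exists, in polynomial time.*

## 6. NP-completeness for every obstruction

We reduce from two problems. One is the Hamiltonian path problem in cubic graphs (Garey and Johnson, 1979, problem GT39). The other is the following.

**Problem:** Satisfiability with three occurrences (SAT3)

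**Instance:** A formula in conjunctive normal form in which every variable has two positive occurrences, in different clauses, and one negative occurrence.

**Question:** Is the formula satisfiable?

SAT3 is NP-complete by the construction of Tovey (1984). Start from a formula in which each variable occurs at least twice. Give each occurrence its own variable, link these variables by a cycle of implications, and negate the variables that have two negative occurrences.

**Theorem 6.1.** *For every fixed obstruction $F$, the tour problem is NP-complete for instances all of whose blocks are copies of $F$.*

**Proof:** Membership in NP is clear. To wire a list of edges *cyclically* means to wire the column of each edge to the row of the next, and the last column to the first row.

*Case 1: $F$ is the ladder.* Write $F$ as a tridiagonal matrix. Its assignments are the identity, $(1,2)$, $(2,3)$, $(3,4)$ and $(1,2)\circ(3,4)$.

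Given a cubic graph, introduce two nodes $u$ and $u'$ for each vertex $u$. For each edge $uv$ take a copy of $F$, and give its four diagonal edges to the nodes $u',u,v,v'$ in this order. Wire the three edges of each node cyclically. With the identity in all blocks, the subtours are the nodes. The block of $uv$ can either patch $u$ to $v$, or patch one or both of the pairs $uu'$ and $vv'$.

Suppose the graph has a Hamiltonian path. Patch along its edges, and patch each $u'$ to $u$ in the block of an edge at $u$ that is not on the path. By Proposition 2.1 this gives a tour.

Conversely, the patches of a tour connect all nodes. Each $u'$ is attached by one of the three blocks at $u$, and this block does not use $(2,3)$. So the blocks that use $(2,3)$ form a connected spanning subgraph of maximum degree two. This subgraph contains a Hamiltonian path.

*Case 2: $F$ is any other obstruction.* Exchanging rows and columns only reverses tours, so we may assume that $v_0$ is a row. The cycle of $F$ consists of the two assignments

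$$M^+=\{v_0v_1,v_2v_3,\dots\},\qquad M^-=\{v_1v_2,v_3v_4,\dots\}.$$

Call $v_1v_2$ and $v_3v_4$ the *positive literal edges*, and $v_6v_7$ the *negative literal edge*. If an assignment matches $v_0$ to $v_1$ or $v_3$, then it contains $v_{2k-2}v_{2k-1},\dots,v_6v_7$. Otherwise it contains $v_1v_2$ and $v_3v_4$. Thus

$$\text{every assignment contains the negative edge or both positive edges.}\tag{2}$$

Take an instance of SAT3 with at least $k$ variables, and number its clauses. As in the reduction of Ellis-Monaghan et al. (2013), the clauses become short cycles that have to be broken. Here the part that joins everything else must also be built from copies of $F$.

Take a copy of $F$ for each variable. Give its three literal edges to the corresponding clauses, with $v_1v_2$ in an earlier clause than $v_3v_4$. Wire the edges of each clause cyclically. There remain $N\ge k$ *loose* columns and $N$ loose rows. Join them in pairs by $N$ wires, called *lines*.

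For a $k$-cycle $\gamma$ on the lines, a *stage* is a copy of $F$ inserted into $k$ lines so that $M^+$ continues each line and $M^-$ permutes them by $\gamma$. Insert $2N+1$ rounds of stages, each round containing one stage for every $k$-cycle. As $k$ is fixed, the instance has polynomial size.

Every 3-cycle $\delta$ is a product of two $k$-cycles, since by (1) there is a $k$-cycle $\gamma$ for which $\gamma\circ\delta$ is a $k$-cycle. Every even permutation is a product of at most $N$ 3-cycles. So the stages can realize every even permutation of the lines. For even $k$ they can realize every permutation.

For odd $k$, the obstruction is (O1) or (O4), and all its assignments have the same sign. The number of subtours then has the same parity for all choices in the instance. If this number is even, we exchange the ends of two lines to make it odd.

We claim that the instance has a tour if and only if the formula is satisfiable.

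(If). Choose $M^+$ for the true variables and for all stages, and $M^-$ for the false variables. Then the edges of true literals are unused. A subtour that avoids the loose vertices consists of literal edges and of edges $v_2v_3$. The latter lead to a later clause, so they cannot occur in it. The subtour would therefore use all literal edges of one clause, which is impossible.

Hence every subtour runs through a line, and transpositions of lines patch the subtours into a tour. For odd $k$ an even number of transpositions is needed. In both cases the stages can realize their product.

(Only if). Given a tour, set a variable to true exactly if its negative edge is used. Every clause has an unused literal edge, since otherwise its edges would form a proper subtour. By (2), the literal of this edge is true. □

## 7. The dichotomies

### 7.1. *Bottleneck tours and Hamiltonian cycles*

**Theorem 7.1.** *Let $\mathcal C$ be a class of square matrices over $\mathbb Q\cup\{\infty\}$ that is closed under row permutations, column permutations, square submatrices and direct sums. If all threshold graphs of all matrices in $\mathcal C$ are obstruction-free, then the bottleneck TSP on $\mathcal C$ is solvable in polynomial time. Otherwise it is NP-hard.*

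**Proof:** In the first case, apply Theorem 5.4 to the at most $n^2$ threshold graphs given by the finite entries. In the second case, some $C\in\mathcal C$ has an obstruction $F$ as its threshold graph at some value $\lambda$. An instance from Theorem 6.1 then corresponds to a direct sum of copies of $C$ with permuted columns. This matrix lies in $\mathcal C$, and the instance has a tour exactly if the bottleneck value is at most $\lambda$. □

For entries in $\{0,\infty\}$, this is a dichotomy for the directed Hamiltonian cycle problem.

### 7.2. *Eulerian circuits*

Consider an Eulerian directed multigraph, with loops allowed. At each vertex, a bipartite *transition graph* specifies which leaving arc may follow which entering arc. An Eulerian circuit is *compatible* if it uses only these transitions. This is the tour problem with the transition graphs as blocks and the arcs as wires.

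**Corollary 7.2.** *Let $\mathcal T$ be a class of bipartite graphs closed under induced subgraphs. For transition graphs from $\mathcal T$, the existence of a compatible Eulerian circuit can be decided in polynomial time if $\mathcal T$ contains no obstruction, and is NP-complete otherwise. In particular, the problem is polynomial*

*(i) for arbitrary transition graphs, if all in-degrees are at most three, and*

*(ii) for arbitrary degrees, if the arcs are coloured with any number of colours and a transition is allowed exactly when it changes the colour.*

**Proof:** The dichotomy follows from Theorems 5.4 and 6.1. Statement (i) holds because obstructions have order at least four. In (ii), the complement of a transition graph has no induced $P_4$. The complements of the ladder and of $P_4+K_2$ both have one. □

### 7.3. *The sum objective*

The *support* of a matrix is the bipartite graph of its finite entries. A cycle in a block is *alternating* if the vertices outside it have a perfect matching. A *theta* is a block consisting of a row $h$, a column $g$, internally disjoint paths $hb_ia_ig$, and possibly the edge $hg$.

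**Lemma 7.3.** *Let $B$ be a connected block in which every edge belongs to an assignment. If $B$ has no alternating cycle of length at least eight, then it has order at most three or is a theta.*

**Proof:** Such a block arises from one edge by repeatedly adding an *ear*, that is, a path of odd length between a row and a column whose inner vertices are new (Lovász and Plummer, 1986, Section 4.1). An alternating cycle of an intermediate graph stays alternating. We use induction on the number of ears.

Let an ear $P$ join $u$ and $v$. Let $Q$ be any $u$–$v$ path in the previous graph such that the vertices outside $Q$ have a perfect matching. Then the lengths satisfy $|P|+|Q|\le6$.

For previous order one or two we can take $|Q|=1$ or $|Q|=3$, respectively, so the new order is at most three.

A previous graph of order three contains a 6-cycle. If $|P|\ge3$, there is no Hamiltonian $u$–$v$ path. Hence $u$ and $v$ are opposite on the 6-cycle, and $uv$ is its only possible chord. Taking $|Q|=3$ gives $|P|=3$, and the result is a theta.

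Finally, let the previous graph be a theta of order at least four. For $\{u,v\}=\{h,g\}$ we take $|Q|=3$, and the result is a theta. For any other adjacent pair there is a path with $|Q|=5$. For a pair $a_i,b_j$ with $i\ne j$ there is one with $|Q|=7$. In these two cases no ear can be added. □

**Theorem 7.4.** *Let $\mathcal P$ be a class of blocks closed under row permutations, column permutations and disjoint unions. Consider the TSP for matrices whose support lies in $\mathcal P$ and whose finite entries are arbitrary non-negative integers.*

*(a) If no member of $\mathcal P$ has an alternating cycle of length at least eight, then a randomized algorithm computes the optimum with high probability, in time polynomial in $n$ and the largest finite entry.*

*(b) Otherwise it is NP-complete to decide whether the optimum is zero, even if all finite entries are $0$ or $1$.*

**Proof:** (a) We may assume that an assignment exists. Delete all edges that lie in no assignment. By Lemma 7.3 every component is a theta or has order three, since components of order one or two are thetas. By Theorem 3.1(b) it suffices to give equivalent weighted programs.

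For a theta, let $\pi_0(h)=g$ and $\pi_0(a_i)=b_i$, and use the transpositions $(h,a_i)$. Join one obligatory vertex to each terminal $i$, with the cost of $\pi_0\circ(h,a_i)$ as weight. If $hg$ is an edge, also join it to an optional vertex, with the cost of $\pi_0$ as weight.

For order three, give the missing edges a cost larger than $n$ times the largest finite entry. The six bijections form two parity classes. For every wiring, the tours are two of the three members of one class. So we may discard a most expensive member of each class. The four remaining bijections can be written as

$$\pi_0,\quad \pi_0\circ t_1,\quad \pi_0\circ t_2,\quad \pi_0\circ t_1\circ t_2,$$

because the two orders of multiplying two distinct transpositions give the two 3-cycles. Let their costs be $c_0,c_1,c_2,c_{12}$.

Take terminals $u_1,u_2$, obligatory vertices $p_1,p_2$ and an optional vertex $q$, with edge weights

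$$w(p_1p_2)=c_0,\quad w(p_1u_1)=c_{12},\quad w(p_2u_2)=0,\quad w(p_2q)=c_1-c_{12},\quad w(p_1q)=c_2 .$$

The four legal matchings produce the four bijections at the right costs. This is essentially the twin-pair construction of Burkard, Deineko and Woeginger (1999).

(b) Take a member with an alternating cycle of length $2k\ge8$, and a perfect matching $M$ of the other vertices. Give cost $0$ to the cycle and to $M$, and cost $1$ to all other edges. In an instance of Theorem 6.1 for the chordless $2k$-cycle, replace each block by this weighted block and insert the edges of $M$ into existing wires. The tours of cost zero correspond to the tours of the original instance. □

In particular, part (a) covers every permuted direct sum of non-negative integer $(3\times3)$ matrices, with no Monge condition and an arbitrary patching graph. For $(4\times4)$ matrices, part (b) applies.

## 8. Discussion

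We have located the boundary between easy and hard bottleneck TSPs for all classes closed under permutations, submatrices and direct sums. On the easy side, every threshold graph reduces to books and chains. These are solved by subtour patching in which a delta-matroid parity problem takes the place of the spanning tree problem.

The algorithm needs no closure assumption, but the hardness proofs use many disjoint copies of an obstruction. Classes that are not closed under direct sums are therefore not classified here. For the sum objective we have treated only classes defined by their supports, and the algorithm is randomized and pseudo-polynomial. A classification of all closed classes for the sum objective remains open. It would have to account for linear relations among the entries, as in the matrices of Gilmore and Gomory. The undirected analogue of Corollary 7.2 is also left open.
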